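# Shortest Reeds–Shepp Paths with a Limited Number of Cusps on a Sphere and on Curved Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the plane, convexifying the speed constraint of the Reeds–Shepp vehicle does not change the minimum time, and two cusps always suffice. This article studies the unit-speed vehicle on a curved surface when it may reverse at most $N$ times. On the unit sphere, for a turning-rate bound $U\ge1$ and every $N\ge2$, we show that an optimal path can be found among twelve types with at most two cusps, their symmetric forms, and one new family. The new paths are stars of tight turns with $N-1$ or $N$ cusps, whose common middle angle solves a Chebyshev equation. Under the same assumptions, the optimal U-turn is obtained in closed form. On any smooth complete oriented surface, and for any $U>0$, we prove that $N^2$ times the excess over the convexified minimum time converges to $\Lambda^3/24$. Here $\Lambda$ is the integral of the cube root of the Gaussian curvature over the time spent turning in place, minimized over the convexified optimal paths. In particular, a shortest Reeds–Shepp path always exists if the curvature is negative everywhere, and fails to exist for some endpoints if the curvature is positive somewhere.

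## I. Introduction

Wheeled robots often move on tanks, hulls and rolling terrain, and many of them steer like a car. The Reeds–Shepp (RS) model [1] describes such a vehicle by a speed $v\in\{-1,1\}$ and a turning rate $|u|\le U$. A change of gear is called a cusp. The convexified Reeds–Shepp (CRS) model allows $v\in[-1,1]$. It was introduced as a tool for solving the RS problem, and in the plane the two models have a common optimal path [2].

Li, Kumar, Darbha and Zhou [3] derived a sufficient list of time-optimal CRS paths on a sphere. Their list contains turns in place, and in their numerical study such paths are optimal for about a quarter of the sampled targets when $U=1$. A car cannot turn in place. It can only imitate this motion by reversing repeatedly. This raises the question studied here: *what is the best path with at most $N$ cusps, and how much time does this limit cost?*

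The question has two motivations.

1) *Executing a planned path.* Each cusp is a gear change for a car, or a wheel reversal for the two-wheel satellite of [3]. A planner should know what each additional reversal gains.

2) *The role of curvature.* The agreement of the two models is a planar fact. It is natural to ask which geometric quantity measures its failure.

Let $J_N$ be the minimum time with at most $N$ cusps, and let $J_\infty$ be the CRS minimum time. The main contributions are as follows.

1) A sufficient list of optimal paths on the unit sphere for $U\ge1$ and every $N\ge2$ (Theorem 1).

2) The sharp law
$$\lim_{N\to\infty}N^2(J_N-J_\infty)=\frac1{24}\min_{\gamma}\Big(\int_{\{v=0\}}K^{1/3}\,dt\Big)^3$$
on every smooth complete oriented surface, for all $U>0$ and all endpoints. Here $K$ is the Gaussian curvature, and $\gamma$ ranges over the optimal CRS paths (Theorem 2).

3) Consequences for the existence of shortest RS paths. On the unit sphere with $U\ge1$, either two cusps attain $J_\infty$ or no finite number does (Corollaries 1 and 2).

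4) The optimal U-turn on the unit sphere for $U\ge1$ and every $N\ge2$ (Theorem 3).

Section II reviews earlier work, and Section III formulates the problem. Sections IV–VI derive the list on the sphere. Section VII treats general surfaces, Section VIII constructs the new paths, and Section IX concludes. Table I collects the main symbols.

**Table I. Key symbols**

| Symbol | Description |
|---|---|
| $C,\ G,\ T,\ \vert$ | Tight turn, great-circle arc, turn in place, cusp |
| $L,\ R$ | Turns with $u=U$ and $u=-U$; superscripts $\pm$ give the gear |
| $r,\ s$ | $r=1/\sqrt{1+U^2}$ and $s=Ur$, so that $r^2+s^2=1$ |
| $\beta$ | $\arccos(-1/U^2)$ |
| $\mathcal A,\mathcal B,\mathcal C$ | Components of the adjoint vector |
| $z,\ g$ | $U\lvert\mathcal A\rvert$ and $\mathcal A^2+\mathcal B^2+\mathcal C^2$ |

## II. Related Work

### A. Shortest Paths in a Plane

Dubins [4] solved the problem without cusps. Reeds and Shepp [1] proved that a shortest path with at most two cusps always exists. Sussmann and Tang [2] recovered this result from Pontryagin's Maximum Principle (PMP) by convexifying the controls. Thus $J_2=J_\infty$ in the plane.

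### B. Shortest Paths on a Sphere

The case $N=0$ was studied in [5], [6], and for $r\le\sqrt3/2$ in [7]. The convexified problem is treated in [3], whose segment notation we follow.

Billig [8] minimized the total angle in products of rotations about two fixed axes. With equal weights, his relaxed problem is equivalent to the spherical CRS problem. He observed that the infimum need not be attained by a finite product, and he reduced the bang-bang patterns to four factors. We also use his device of replacing a half-turn by its inverse. Neither [3] nor [8] solves the problem with a limited number of reversals. Their elimination arguments cannot simply be reused, because a substitution may add cusps.

### C. Controls with Few Switchings

Caponigro *et al.* [9] penalized the total variation of a control and obtained upper bounds on the loss for chattering solutions. In our problem the oscillations approximate a singular arc, and we determine the exact leading term. A cube-root density of oscillations also occurs in the sawtooth microstructures of Alberti and Müller [10]. Two of our tools are adapted from earlier work: the second variation in the switching times [11], and the description of small-time reachable sets by three bang arcs [12].

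To our knowledge, the problem with a cusp budget $N\ge 2$ has not been solved on the sphere, and the asymptotic law is new.

## III. Problem Formulation

### A. The Problem with a Cusp Budget

Consider a smooth, complete, connected, oriented Riemannian surface. A configuration $q$ is a point together with a unit heading. Let $F$ generate the geodesic flow, and let $V$ generate rotation of the heading. With $Y=[V,F]$, the structure equations are $[V,Y]=-F$ and $[F,Y]=KV$. The vehicle obeys
$$\dot q=vF+uV,\qquad |u|\le U,\qquad q(0)=q_0,\quad q(t_f)=q_f\ne q_0.\tag{1}$$

A *CRS path* has measurable controls with $|v|\le1$. An *RS path* has $v=\pm1$ with finitely many sign changes, so its time equals its length. The minimum $J_\infty$ is attained, by the theorems of Chow and Filippov [13]. The infimum $J_N$ is attained whenever it is finite: along a minimizing sequence, one passes to limits of the cusp times and to a weak limit of $u$.

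One path *replaces* another if both have the same initial and terminal configurations.

### B. Applying PMP

An RS path consists of *phases* with alternating gears. We allow phases of zero duration, which we call *empty*.

**Lemma 1.** *Divide a path attaining $J_N$ into at most $N+1$ phases. There exist $p_0\in\{0,1\}$ and a nowhere vanishing Lipschitz solution of*
$$\dot{\mathcal A}=v\mathcal B,\qquad \dot{\mathcal B}=u\mathcal C-Kv\mathcal A,\qquad \dot{\mathcal C}=-u\mathcal B\tag{2}$$
*such that, with $z=U|\mathcal A|$,*
$$u\mathcal A=z,\qquad z+v\mathcal C=p_0.\tag{3}$$
*At every cusp, $\mathcal C=0$ and $z=p_0$. At an empty phase adjacent to a nonempty one, $z\le p_0$.*

*Proof.* See Appendix A. ∎

We call these data a *multiplier*. For an optimal CRS path, the usual PMP gives a nowhere vanishing solution of (2) with
$$u\mathcal A=U|\mathcal A|,\qquad v\mathcal C=|\mathcal C|,\qquad U|\mathcal A|+|\mathcal C|=1.\tag{4}$$
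The last constant cannot be zero, since $\mathcal A\equiv\mathcal C\equiv0$ would force $u=v=0$.

### C. Segments on the Unit Sphere

On the unit sphere, a configuration is a matrix $\mathbf R=[\mathbf X,\mathbf T,\mathbf N]\in SO(3)$ of position, heading and lateral direction. Its body angular velocity is $(u,0,v)$. We take $\mathbf R(0)=\mathbf I$ and denote the target by $\mathbf R_f$.

A tight turn $C_\alpha$ takes time $r\alpha$ and is a rotation by $\alpha$ about the unit body axis $r(u,0,v)$. The axes of $L^+,L^-,R^-,R^+$ are $\mathbf a,\mathbf b,-\mathbf a,-\mathbf b$, respectively, where
$$\mathbf a=(s,0,r),\qquad \mathbf b=(s,0,-r),\qquad \mathbf a\cdot\mathbf b=s^2-r^2 .$$
The segments $G^\pm$ have axes $\pm(0,0,1)$. The periodic motions $L^+$ and $R^+$ generate $SO(3)$, so every $J_N$ is finite.

Changing the sign of $u$, changing the sign of $v$, and reversing the order of the segments are symmetries of the family of problems. The *symmetric form* of a path type is its reversed string.

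## IV. Brief Analysis of the Optimal Paths on a Sphere

In Sections IV–VI we assume $K=1$, $U\ge1$ and $N\ge2$. Thus $s\ge r$.

By (2), the vector $\mathbf P=\mathbf R(\mathcal A,\mathcal B,\mathcal C)^{\mathsf T}$ is constant, and so is $g=|\mathbf P|^2$. Let a prime denote differentiation with respect to the angle $\omega=t/r$. Within a phase, wherever $z>0$, equations (2) and (3) give
$$z''=s^2p_0-z,\qquad z=s^2p_0+\rho\cos(\omega-\omega_0),\qquad \rho^2=s^2(g-r^2p_0^2).\tag{5}$$
At a cusp, $z'$ changes sign.

Two zeros of $z$ within a phase, with $z>0$ between them, are separated by an angle of at least $\pi$. On an interval where $z\equiv0$, we have $\mathcal B=0$, $\mathcal C\neq0$ and $u=0$; this requires $p_0=g=1$. Hence an optimal path consists of finitely many $C$ and $G$ segments. A junction of two $C$ segments without a cusp is an *inflection*.

**Definition 1.** An optimal path is *reduced* if it has the fewest cusps among optimal paths, and the fewest segments subject to that.

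**Lemma 2.** *On an optimal path, every $C$ segment has angle less than $2\pi$. Its angle is at most $\pi$ if it is adjacent to a cusp, or if the path has at most $N-2$ cusps.*

*Proof.* A full circle can be deleted. For $\pi\le\alpha<2\pi$, the segment $C_\alpha$ is replaced by $C_{2\pi-\alpha}$ with both controls negated. We call this *flipping* the segment. It shortens the path when $\alpha>\pi$. At each end of the segment that is interior to the path, it removes a cusp if there was one and creates a cusp otherwise. ∎

**Lemma 3.** *A reduced path has a multiplier with $p_0=1$.*

*Proof.* For a multiplier with $p_0=0$, equation (5) gives $z=\rho|\sin(\omega-\omega_1)|$ with $\rho>0$. At an interior zero of $z$ we have $\mathcal B\ne0$, so either $v$ or $\mathcal A$ changes sign. The junctions are therefore exactly the interior zeros of $z$, and a segment with $z=0$ at both ends has angle $\pi$.

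Let $k$ be the number of cusps. In each case we choose a multiplier for which $p_0=0$ is impossible.

- If $k\ge2$, take any multiplier. Flipping all segments between two consecutive cusps would remove two cusps and preserve the time.
- If $k=1$, append an empty phase. Lemma 1 would give $z(t_f)=0$. Flipping all segments after the cusp would then remove it.
- If $k=0$, insert an empty phase inside a segment. Lemma 1 would give $z=0$ at an interior time that is not a junction. ∎

From now on $p_0=1$. At a cusp $z=1$, and $z$ is locally even about the cusp. If $z'=0$ there, then $z''=-r^2<0$. Consequently there are only two kinds of cusps.

**Definition 2.** A cusp is *outer* if $z>1$ on both sides of it, and *inner* if $z<1$ on both sides. When $\rho\ge r^2$, which holds whenever there is a cusp, set
$$\varphi=2\arccos(r^2/\rho)\in[0,\pi).$$

Outer cusps violate (4), so they do not occur in the convexified problem. They are the source of the new paths.

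For a sequence of $C$ segments with body axes $\mathbf e_j=r(u_j,0,v_j)$, let $\mathbf h_j=\mathbf R\mathbf e_j$ be the spatial axes. Each $\mathbf h_j$ is constant along its segment. By (2) and (3),
$$\mathbf P\cdot\mathbf h_j=r,\qquad
\mathbf P\cdot(\mathbf h_j\times\mathbf h_{j+1})=
\begin{cases}2r^2u_{j+1}\dot{\mathcal A}&\text{at an inflection},\\ 2r^2v_{j+1}\dot{\mathcal C}&\text{at a cusp}.\end{cases}\tag{6}$$
When $\mathcal B\ne0$, this triple product is positive at inflections and inner cusps, and negative at outer cusps.

Table II lists the substitutions used below.

**Table II. Path substitutions and their effect on the number of cusps**

| Result | Path | Alternative | Time | Added cusps |
|---|---|---|---|---|
| Lemma 2 | $C_\alpha$, $\alpha>\pi$ | $C_{2\pi-\alpha}$ | shorter | at most 2; none next to a cusp |
| Proposition 1 | $C\vert C_\pi C$, $U=1$ | $C\vert C_\pi$ | equal | 0 |
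| Lemma 4 | five $C$ segments | perturbed angles | shorter | 0 |
| Lemma 5 | $CC_{2\mu+\varphi}C_\mu\vert C$ | $CC_\mu\vert C_\mu C$ | equal | 0 |
| Lemma 6 | $GC_\beta\vert C_\beta$ | $C_\beta\vert C_\beta G$ | equal | 0 |

## V. Optimal Paths with an Outer Cusp

**Definition 3.** A *star* is a path $C|C_\varphi|\cdots|C_\varphi|C$ with at least two cusps, constant $u=\pm U$, and equal middle angles $\varphi\in(0,\pi)$.

**Proposition 1.** *A reduced path with an outer cusp is of type $C|C$, or is a star with $N-1$ or $N$ cusps.*

*Proof.* Consider a segment adjacent to an outer cusp, and measure $\omega$ from that cusp. Lemma 2 gives $\omega\le\pi$, and
$$z=s^2+\rho\cos(\omega-\varphi/2)\ge s^2-r^2\ge0.\tag{7}$$
For $0<\omega\le\pi$, we have $z=1$ only at $\omega=\varphi$. We have $z=0$ only if $U=1$ and $\omega=\pi$. The segment therefore ends at an end of the path, at another outer cusp after the angle $\varphi$, or, when $U=1$, at an inflection after the angle $\pi$.

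In the last case the path contains $L^-_\alpha|L^+_\pi R^+_{\alpha'}$, up to symmetry. Since $\mathbf a\perp\mathbf b$, the half-turn about $\mathbf a$ sends $-\mathbf b$ to $\mathbf b$. Hence $L^-_{\alpha+\alpha'}|L^+_\pi$ replaces this sub-path, with the same time, the same cusps and fewer segments. This contradicts Definition 1.

Applying this argument on both sides of each outer cusp shows that the path is $C|C$ or a star.

Suppose that a star has at most $N-2$ cusps. Insert an empty phase at the midpoint of a middle segment, and take the multiplier of Lemma 1 for this division. On that segment $u$ is constant, so $z=u\mathcal A$ satisfies $z''=s^2p_0-z$. It equals $p_0$ at both ends, so its value at the midpoint is
$$p_0\big(s^2+r^2/\cos(\varphi/2)\big).$$
If $p_0=1$, this exceeds $p_0$, contrary to Lemma 1. If $p_0=0$, then $z\equiv0$ on the segment and the whole adjoint vector vanishes, which is also impossible. ∎

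## VI. Optimal Paths Without Outer Cusps

Throughout this section the path is reduced and all its cusps are inner. By (5), the cases $g<1$, $g=1$ and $g>1$ correspond to $\rho<s^2$, $\rho=s^2$ and $\rho>s^2$.

### A. The Case $g<1$

**Proposition 2.** *For $g<1$, the path is of type $C$ or $C|C$.*

*Proof.* Here $z>0$ throughout, so every junction is a cusp. A segment between two inner cusps would have angle at least $2\pi-\varphi>\pi$, contrary to Lemma 2. ∎

### B. The Case $g>1$

There are no $G$ segments. At a zero of $z$ we have $\mathcal B^2=g-1>0$, so every interior zero is an inflection. On either side of an inner cusp, $z$ decreases to zero over the angle
$$\mu=\arccos(-s^2/\rho)-\varphi/2.\tag{8}$$
This angle is positive, decreases with $\rho$, and equals $\beta$ at $\rho=s^2$. Hence $0<\mu<\beta$, and two consecutive junctions are never both cusps. A segment between two inflections has angle $2\mu+\varphi>\pi$.

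The result for this case rests on two lemmas.

**Lemma 4.** *For $g>1$, the path has at most four segments.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *For $g>1$, two consecutive junctions are never both inflections.*

*Proof.* Otherwise some segment has angle greater than $\pi$, so by Lemma 2 the path has a cusp. By Lemma 4 it is then, up to symmetry,
$$R^+_\alpha L^+_{2\mu+\varphi}R^+_\mu|R^-_{\alpha'} .$$
The unit quaternion of $L^+_{\mu+\varphi}R^+_\mu$ has scalar part
$$s^2\cos(\varphi/2)+r^2\cos(\mu+\varphi/2)=s^2r^2/\rho-r^2s^2/\rho=0 .$$
This sub-path is thus a half-turn, and it is replaced by its inverse $L^-_\mu R^-_{\mu+\varphi}$. We obtain
$$R^+_\alpha L^+_\mu|L^-_\mu R^-_{\mu+\varphi+\alpha'},$$
which has the same time and one cusp.

Since $s\ge r$, we have $\cos(\mu+\varphi/2)\le\cos(\pi-\varphi/2)$, and so $\mu+\varphi\ge\pi$. The last segment therefore has angle greater than $\pi$. Flipping it, or deleting a full circle from it, gives a shorter path with at most two cusps. This contradicts optimality. ∎

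**Proposition 3.** *For $g>1$, the path is of type $C$, $CC$, $C|C$, $CC_\mu|C$, $CC_\mu|C_\mu C$ or $C|C_\mu C_\mu|C$, or a symmetric form.*

*Proof.* There are at most three junctions, and they alternate between cusps and inflections. The middle angles are given by (8). ∎

### C. The Case $g=1$

**Lemma 6.** *The paths $L^+_\beta|L^-_\beta$ and $R^+_\beta|R^-_\beta$ replace each other. If $D$ is either of them, then $G^+_\sigma D$ and $DG^-_\sigma$ replace each other. The same holds with all gears reversed.*

*Proof.* These identities are in [3], and we include a short verification. The quaternion of $L^+_\beta|L^-_\beta$ has scalar part $s^2\cos\beta+r^2=0$. Its vector part is a combination of $\mathbf a+\mathbf b$ and $\mathbf a\times\mathbf b$. The path is therefore a half-turn about an axis perpendicular to $(0,0,1)$. It equals its inverse $R^+_\beta|R^-_\beta$, and it reverses the axis of $G$. ∎

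These substitutions preserve the time, the number of cusps, and the initial and final gears.

**Proposition 4.** *For $g=1$, the path has at most two cusps. If it has two, it is of type $C|C_\beta GC_\beta|C$ or $C|C_\beta C_\beta|C$. Otherwise it can be replaced, with the same time and number of cusps, by a path of type $CGC$ or $CGC_\beta|C$, or a symmetric form, in which some segments may be absent.*

*Proof.* Call a maximal interval on which $z>0$ a *lobe*. It is *complete* if $z=0$ at both of its ends. Consecutive lobes are separated by a $G$ segment, possibly of zero length.

On either side of an inner cusp, $z$ decreases to zero over the angle $\beta$. A lobe therefore contains at most one cusp. A complete lobe without a cusp would be a full circle, so every complete lobe is of type $C_\beta|C_\beta$.

Suppose that the path has a complete lobe and a further cusp. Up to symmetry, it contains $|C_\beta G_\sigma C_\beta|C_\beta$ with $\sigma\ge0$. By Lemma 6, we may move the complete lobe across $G_\sigma$ and match its turning direction to the preceding arc. This gives an optimal path containing $|C_{2\beta}|$. Since $2\beta>\pi$, this contradicts Lemma 2.

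Suppose next that a complete lobe contains the only cusp. The path is then $CGC_\beta|C_\beta GC$, with some segments possibly absent. By Lemma 6, we merge the two $G$ segments and then the last two turns. The result is $CGC_\beta|C$.

Finally, suppose that there is no complete lobe. If $z$ never vanishes, the path is $C$ or $C|C$. Otherwise it consists of an optional initial lobe $C$ or $C|C_\beta$, an optional $G$ segment, and an optional terminal lobe $C$ or $C_\beta|C$. This gives the stated types, because $C|C_{2\beta}|C$ is excluded by Lemma 2. ∎

Propositions 1–4 together give the sufficient list.

**Theorem 1.** *On the unit sphere, let $U\ge1$ and $N\ge2$. For every target, $J_N$ is attained by a path of one of the following types, or by a symmetric form:*

- ***1–2 segments:*** $C,\ \ G,\ \ CC,\ \ GC,\ \ C|C$.
- ***3 segments:*** $CC_\psi|C,\ \ CGC,\ \ C|C_\beta G$.
- ***4 segments:*** $C|C_\psi C_\psi|C,\ \ CGC_\beta|C,\ \ CC_\mu|C_\mu C$.
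- ***5 segments:*** $C|C_\beta GC_\beta|C$.
- ***Stars:*** $C|C_\varphi|\cdots|C_\varphi|C$ *with $N-1$ or $N$ cusps.*

*Here $\beta=\arccos(-1/U^2)$, $0<\mu<\beta$, $0<\psi\le\beta$ and $0<\varphi<\pi$.*

**Remark 1.** The first twelve types have at most two cusps, and all of them occur in the list of [3]. The budget enters only through the stars. The transformation that reduces $U<1$ to $U>1$ in [3] exchanges cusps with inflections, so it does not extend Theorem 1 to $U<1$.

## VII. The Cost of a Cusp Budget on a General Surface

We now return to an arbitrary surface and any $U>0$. For an optimal CRS path $\gamma$, define
$$\Lambda(\gamma)=\int_{\{v=0\}}K^{1/3}\,dt .$$
Multiplying the metric by $U^2$ changes the turning bound to $1$. It multiplies both $J_N-J_\infty$ and $\Lambda^3$ by $U$. We therefore assume $U=1$ in the proofs of Lemmas 7 and 8, Propositions 5 and 6, and Corollary 1.

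The argument rests on three local substitutions and on a description of the singular times.

**Lemma 7.** *Let $U=1$. Consider short paths with constant $u=\pm1$, starting in a fixed compact set. Let $K_0$ be the curvature at the starting point. The following statements hold uniformly as $\varepsilon\to0$.*

*(a) A CRS path of duration $\varepsilon$ can be replaced by an RS path with at most two cusps and duration at most $\varepsilon+c(|K_0|+\varepsilon)\varepsilon^3$, where $c$ is a constant.*

*(b) A turn in place of duration $2\varepsilon$ can be replaced by a path $C^+|C^-|C^+$ of duration $2\varepsilon+K_0\varepsilon^3/12+O(\varepsilon^4)$.*

*(c) A path $C|C|C$ with segment durations $(\frac12+o(1))\varepsilon$, $\varepsilon$, $(\frac12+o(1))\varepsilon$ can be replaced by a CRS path whose duration is smaller by $(K_0/12+o(1))\varepsilon^3$.*

*Proof.* See Appendix C. ∎

**Lemma 8.** *Let $U=1$, and let $\gamma$ be an optimal CRS path. Let $\mathcal Z$ be the set of times at which $\mathcal B=\mathcal C=0$.*

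*(a) Near each zero of $\mathcal C$, the control $u$ is constant and equal to $\pm1$. The zeros of $\mathcal C$ outside $\mathcal Z$ are isolated.*

*(b) We have $K\ge0$ on $\mathcal Z$, and $Kv=0$ almost everywhere on $\mathcal Z$.*

*(c) For $\eta>0$, the set $\mathcal Z_\eta=\mathcal Z\cap\{K\ge\eta\}$ is a finite union of closed intervals and points. The function $\mathcal C$ has no other zeros near it.*

*Proof.* At a zero of $\mathcal C$, equation (4) gives $|\mathcal A|=1$. Thus $u$ is constant nearby, and $\dot{\mathcal C}=-u\mathcal B$ is continuous. This proves (a). Almost everywhere on $\mathcal Z$ we have $\dot{\mathcal B}=0$, and hence $Kv=0$.

Suppose that $K<0$ at a time in $\mathcal Z$. Near that time, set
$$E=\tfrac12(\mathcal B^2+\mathcal C^2)-K|\mathcal A||\mathcal C|\ge0 .$$
By (2) and (4), almost everywhere,
$$\dot E=-|\mathcal C|\,\frac{d}{dt}\big(K|\mathcal A|\big).$$
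Hence $|\dot E|\le c'E$ for a constant $c'$, and Gronwall's inequality gives $E\equiv0$ nearby. The path then turns in place at a point where $K<0$, and Lemma 7(b) shortens it. This contradiction proves (b).

Where $\mathcal A\ne0$ and $\mathcal C\ne0$, we have
$$\frac{d^2}{dt^2}|\mathcal C|=K|\mathcal A|-|\mathcal C| .\tag{9}$$
Near a time in $\mathcal Z$ with $K>0$, the right side is positive. A positive convex function cannot vanish at both ends of an interval, so the zero set of $\mathcal C$ is locally an interval or a point. On such an interval $\mathcal B=0$ and $v=0$, so $K$ is constant. Compactness gives (c). ∎

The nondegenerate components of $\mathcal Z\cap\{K>0\}$ are therefore turns in place. We denote them by $I_j$, their durations by $\tau_j$, and their curvatures by $K_j$. There may be countably many, and
$$\Lambda(\gamma)=\sum_jK_j^{1/3}\tau_j .$$

**Proposition 5.** *For every optimal CRS path $\gamma$,*
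$$\limsup_{N\to\infty}N^2(J_N-J_\infty)\le\Lambda(\gamma)^3/24 .$$

*Proof.* Fix $\eta>0$ and $0<\delta<\frac12$. By Lemma 8, the set $\mathcal Z\setminus\mathcal Z_\eta$ is compact. It has a neighborhood in $[0,J_\infty]$ that is a finite union of closed intervals, disjoint from $\mathcal Z_\eta$, on each of which $u$ is constant and $|K|\le\eta$. Outside these intervals and $\mathcal Z_\eta$, the function $\mathcal C$ has finitely many zeros. That part of $\gamma$ is already an RS path with a fixed number of cusps.

Cut the chosen intervals into $\delta N/3+O(1)$ or fewer pieces, each of duration at most $\ell=3J_\infty/(\delta N)$. Apply Lemma 7(a) to every piece. Counting the junctions, this uses at most $\delta N+O(1)$ cusps. It adds at most $c(\eta+\ell)\ell^2J_\infty$ to the time.

For the finitely many $I_j$ contained in $\mathcal Z_\eta$, put
$$\Lambda_\eta=\sum K_j^{1/3}\tau_j,\qquad w_j=K_j^{1/3}\tau_j/\Lambda_\eta,\qquad m_j=\lceil(1-2\delta)Nw_j/2\rceil .$$
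Cut $I_j$ into $m_j$ equal parts and apply Lemma 7(b) to each. Every replacement starts and ends in forward gear, so this uses $2m_j+O(1)$ cusps. The added time is
$$\sum_j\frac{K_j\tau_j^3}{24(2m_j)^2}+O(N^{-3})\le\frac{\Lambda_\eta^3}{24(1-2\delta)^2N^2}+O(N^{-3}).$$

The total number of cusps is at most $(1-\delta)N+O(1)$, which is at most $N$ for large $N$. Hence
$$\limsup N^2(J_N-J_\infty)\le\frac{\Lambda(\gamma)^3}{24(1-2\delta)^2}+\frac{9cJ_\infty^3\,\eta}{\delta^2}.$$
Let $\eta\to0$, and then $\delta\to0$. ∎

**Proposition 6.** *For some optimal CRS path $\gamma$,*
$$\liminf_{N\to\infty}N^2(J_N-J_\infty)\ge\Lambda(\gamma)^3/24 .$$

*Proof.* Let $\gamma_N$ attain $J_N$, and pass to a subsequence realizing the lower limit. By Proposition 5, $J_N\to J_\infty$. Along a further subsequence, the controls converge weakly on $[0,J_\infty]$, and $\gamma_N$ converges uniformly to an optimal CRS path $\gamma$.

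Scale the adjoint vectors of Lemma 1 to have unit norm at $t=0$. We may assume that they converge uniformly to a nowhere vanishing solution $(\mathcal A,\mathcal B,\mathcal C)$ of (2) along $\gamma$.

Fix one of the turns in place $I_j$ of $\gamma$. On $I_j$ the gears $v_N=\pm1$ converge weakly to zero, so the longest cusp-free subinterval shrinks to zero. Since $\mathcal C_N$ vanishes at the cusps, $\mathcal C\equiv0$ on $I_j$. Since $|u|=1$ there, (2) gives $\mathcal B\equiv0$. Thus $\mathcal A$ is a nonzero constant on $I_j$.

For large $N$, it follows that $u_N$ is constant on $I_j$, and that, uniformly,
$$\ddot{\mathcal C}_N=-\mathcal C_N+Kv_N|\mathcal A_N|=v_N\big(K_j|\mathcal A|+o(1)\big).$$
If two consecutive cusps are a time $\ell$ apart, then at both of them
$$|\dot{\mathcal C}_N|=\big(K_j|\mathcal A|+o(1)\big)\ell/2 .$$
The function $\dot{\mathcal C}_N$ is continuous. Hence the ratio of the durations of adjacent arcs between cusps tends uniformly to $1$.

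Let $\gamma_N$ have $n_j$ cusps in $I_j$. Cut at the midpoint of every second arc. Apart from two end pieces of duration $o(1)$, this divides $I_j$ into at most $n_j/2$ blocks of the kind in Lemma 7(c). Their middle durations $\varepsilon_i$ sum to $\tau_j/2+o(1)$. By convexity of the cube, replacing all the blocks saves at least
$$\Big(\frac{K_j}{12}+o(1)\Big)\sum_i\varepsilon_i^3\ge\frac{K_j\tau_j^3+o(1)}{24\,n_j^2}.$$

Do this for any finite family of the $I_j$. The result is a CRS path, so the total saving is at most $J_N-J_\infty$. Since $\sum n_j\le N$, Hölder's inequality gives
$$\sum_j\frac{K_j\tau_j^3}{n_j^2}\ge\frac1{N^2}\Big(\sum_jK_j^{1/3}\tau_j\Big)^3 .$$
Let $N\to\infty$, and then let the finite family exhaust the $I_j$. ∎

The path of Proposition 6 must minimize $\Lambda$, by Proposition 5. We have proved the following.

**Theorem 2.** *On a smooth, complete, connected, oriented Riemannian surface, for every $U>0$ and every pair of configurations,*
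$$\lim_{N\to\infty}N^2(J_N-J_\infty)=\frac1{24}\min_\gamma\Lambda(\gamma)^3 ,\tag{10}$$
*where the minimum is over all time-optimal CRS paths and is attained.*

No uniqueness or finite-switching assumption on the optimal CRS paths is needed. Since $J_N\to J_\infty$, a shortest RS path exists exactly when $J_N=J_\infty$ for some $N$.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

*(a) If $K<0$ everywhere, a shortest RS path joins any two configurations.*

*(b) If $K>0$ everywhere, a shortest RS path exists exactly when the limit (10) is zero.*

*(c) If $K>0$ at a point, the limit (10) is positive for every sufficiently small nonzero change of heading at that point. No shortest RS path exists for these endpoints.*

*Proof.* In case (a), Lemma 8 shows that $\mathcal Z$ is empty, so $\mathcal C$ has finitely many zeros. In case (b), $\mathcal Z=\mathcal Z_\eta$ for some $\eta>0$, so $\Lambda(\gamma)=0$ again leaves only finitely many zeros. In both cases $\gamma$ is an RS path. The converse in (b) is immediate. Part (c) is proved in Appendix D. ∎

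**Corollary 2.** *On the unit sphere with $U\ge1$, let $\mathcal E$ be the set of targets with $J_2>J_\infty$.*

*(a) A shortest RS path exists exactly for the targets outside $\mathcal E$. For each target in $\mathcal E$ and all sufficiently large $N$, a star with $N-1$ or $N$ cusps attains $J_N$.*

*(b) The set $\mathcal E$ is open. It contains every change of heading on the spot by $\theta\in(0,\pi]$, for which the limit (10) equals $\theta^3/(24U^3)$.*

*(c) The maximum of the limit (10) over all targets is $\pi^3/(24U^3)$.*

*Proof.* Suppose that an RS path attains $J_\infty$. Choose one with the fewest cusps, say $k$, and then with the fewest segments. It is reduced for the budget $k+2$, so Propositions 1–4 give $k\le2$. For a target in $\mathcal E$, we have $J_N<J_2$ for large $N$, and Theorem 1 leaves only the stars. This proves (a).

The function $J_\infty$ is continuous in the target, and $J_2$ is lower semicontinuous by compactness. Thus $\mathcal E$ is open.

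For a change of heading by $\theta$, the lateral direction must travel a spherical distance $\theta$. It obeys $\dot{\mathbf N}=-u\mathbf T$, so the time is at least $\theta/U$. Equality forces $\mathbf N$ to follow a great circle at speed $U$, with $\mathbf T$ tangent to that circle. Then $\mathbf X=\mathbf T\times\mathbf N$ is constant. Only a turn in place is optimal, and $\Lambda=\theta/U$. This proves (b).

By [3, Theorem 1], every target has an optimal CRS path made of $C$ and $G$ segments and at most one $T$ segment. That segment has angle at most $\pi$, since otherwise turning the other way is faster. Hence $\min\Lambda\le\pi/U$, and equality holds in (b) for $\theta=\pi$. ∎

## VIII. Path Generation and Numerical Example

### A. Generating the Stars

The angles of the first twelve types in Theorem 1 are computed in [3]. The stars require one polynomial equation.

**Lemma 9.** *Consider a star on the unit sphere with $k$ cusps, middle angle $\varphi$, first body axis $\mathbf e$ and last body axis $\mathbf e'$. If it ends at $\mathbf R_f$, then*
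$$|\mathbf R_f\mathbf e'-\mathbf e|=2r\left|\frac{\sin(k\chi/2)}{\sin(\chi/2)}\right|,\qquad \cos\frac\chi2=s\sin\frac\varphi2,\qquad 0<\chi<\pi.\tag{11}$$

*Proof.* Take $\rho=r^2/\cos(\varphi/2)$ in (7). This gives a solution of (2) along the star with $u\mathcal A+v\mathcal C=1$, for which every cusp is outer. By (6), the spatial axes lie on a circle about $\mathbf P$ and advance around it in a fixed direction. Consecutive axes are a distance $|\mathbf a-\mathbf b|=2r$ apart, so each step is the same angle $\chi$. Since $\mathbf h_1=\mathbf e$ and $\mathbf h_{k+1}=\mathbf R_f\mathbf e'$, the first formula follows.

The axis $\mathbf h_3$ is obtained by rotating $\mathbf h_1$ through $\varphi$ about $\mathbf h_2$. Hence $|\mathbf h_3-\mathbf h_1|=4rs\sin(\varphi/2)$. The same distance equals $4r\cos(\chi/2)$, which gives the second formula. ∎

The quotient in (11) is the Chebyshev polynomial of the second kind of degree $k-1$, evaluated at $s\sin(\varphi/2)$. There are therefore at most $2(k-1)$ candidates for $\varphi$.

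Each root $\varphi\in(0,\pi)$ gives a feasible star, with boundary angles possibly zero. Indeed, let $\mathbf M$ be the product of the middle rotations. By (11), a rotation about $\mathbf e$ carries $\mathbf M\mathbf e'$ to $\mathbf R_f\mathbf e'$, and this gives the first angle. The remaining rotation fixes $\mathbf e'$ and gives the last angle.

### B. The Optimal U-Turn

The target $\mathbf R_f=\operatorname{diag}(1,-1,-1)$ reverses the heading on the spot.

**Theorem 3.** *On the unit sphere, let $U\ge1$ and $N\ge2$. Let $n$ be the largest odd integer not exceeding $N+1$. For the U-turn,*
$$J_N=nr\varphi_n,\qquad \varphi_n=2\arcsin\Big(\frac1s\sin\frac{\pi}{2n}\Big).\tag{12}$$
*The minimum is attained by the star with $n$ segments, all of angle $\varphi_n$.*

*Proof.* We first check feasibility. Let $\mathbf M$ be the endpoint of the star $L^+|L^-|\cdots|L^+$ with $n$ segments of angle $\varphi_n$. Here $\chi=\pi-\pi/n$. Append a segment $L^-$ and apply (11) with $k=n$. This gives $\mathbf M\mathbf b=\mathbf a=\mathbf R_f\mathbf b$.

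The adjoint vector used in Lemma 9 starts at $(1/U,\mathcal B_0,0)$ with $\mathcal B_0\ne0$. Its second component changes sign over each segment, so it ends at $(1/U,-\mathcal B_0,0)$. Since $\mathbf P$ is constant, $\mathbf M$ and $\mathbf R_f$ agree on this vector as well. They agree on two independent vectors, so $\mathbf M=\mathbf R_f$.

The function $x\mapsto\arcsin(s^{-1}\sin x)$ vanishes at zero. Its derivative $(1-r^2/\cos^2x)^{-1/2}$ increases on $[0,\pi/6]$. Hence $n\varphi_n$ decreases with $n$, and $J_N\le3r\varphi_3\le3\pi r/2$.

Now take a reduced path, with $k$ cusps. We may move any initial part of its control to the end, negating $v$ on that part. The new path has the same endpoint, because conjugation by $\mathbf R_f$ negates $v$ and $\mathbf R_f^2=\mathbf I$. If $k$ were odd, restarting at a cusp in this way would leave $k-1$ cusps. Thus $k$ is even.

Since $\mathbf P$ is constant, $\mathcal A(t_f)=\mathcal A(0)$ and $\mathcal C(t_f)=-\mathcal C(0)$. The initial and final gears agree, so (3) gives $z(0)=z(t_f)=1$.

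If $k=0$, then $\mathbf X$ is a unit-speed space curve of curvature at most $1/r$ that returns to its starting point. Since $t_f<2\pi r$, the projection of its displacement onto its midpoint tangent is at least $2r\sin(t_f/2r)>0$. This is impossible.

If $k\ge2$ and the cusps are inner, Propositions 2–4 show that the first junction is a cusp. Then $z(0)<1$, which is also impossible.

The path is therefore a star. By (7) and $z(0)=z(t_f)=1$, all its $m=k+1$ segments have the same angle $\varphi$. Here $m$ is odd and $m\le n$. By symmetry, assume that the star starts with $L^+$. Append $L^-$ and use $\mathbf R_f\mathbf b=\mathbf a$ in (11) to obtain $\sin(m\chi/2)=0$. Since $\chi<\pi$, it follows that $\cos(\chi/2)\ge\sin(\pi/2m)$. Hence $\varphi\ge\varphi_m$, and the time is at least $mr\varphi_m\ge nr\varphi_n$. ∎

Expanding (12) gives
$$J_N=\frac\pi U+\frac{\pi^3}{24U^3n^2}+O(n^{-4}).$$
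This agrees with Theorem 2, which was proved by a different method. Table III evaluates (12) for $U=1$.

**Table III. Optimal U-turns for $U=1$**

| $N$ | $n$ | $J_N$ | $n^2(J_N-\pi)$ |
|---|---|---|---|
| 2, 3 | 3 | 3.3322 | 1.715 |
| 4, 5 | 5 | 3.1981 | 1.412 |
| 6, 7 | 7 | 3.1691 | 1.350 |
| 8, 9 | 9 | 3.1580 | 1.326 |
| $\to\infty$ | | $\pi$ | $\pi^3/24\approx1.292$ |

## IX. Conclusion

This article determined how a limit on reversals affects the RS vehicle on a curved surface. On the unit sphere with $U\ge1$ and $N\ge2$, a single family of stars takes the place of the turn-in-place paths of the convexified problem. On every smooth complete oriented surface, the coefficient of $N^{-2}$ in the lost time is given exactly by the curvature at the points where the convexified vehicle turns in place.

The spherical lists for $N=1$ and for $U<1$ are not derived here. Theorem 2 does apply when $U<1$.

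## Appendix

### A. Proof of Lemma 1

Let phase $j$ have gear $v_j$, and parametrize it by $\tau\in[j,j+1]$. Consider
$$\frac{dq}{d\tau}=\sigma(v_jF+uV),\qquad \sigma\ge0,\quad |u|\le U,$$
with controls $(\sigma,u)$ and cost $\int\sigma\,d\tau$. Every trajectory is an RS path with at most $N$ cusps. The given path is therefore optimal, with $\sigma$ equal to the duration of the current phase.

PMP gives a covector $\lambda$ and a constant $p_0\ge0$, not both zero. Put $\mathcal A=\lambda(V)$, $\mathcal B=-\lambda(Y)$ and $\mathcal C=\lambda(F)$. The structure equations give (2), and $\lambda$ is constant on empty phases.

The controls maximize $\sigma(u\mathcal A+v_j\mathcal C-p_0)$. Hence $z+v_j\mathcal C\le p_0$ on every phase, and (3) holds on the nonempty ones. If $\lambda$ vanished, (3) would give $p_0=0$, so $\lambda\ne0$.

Applying (3) on both sides of a cusp gives $\mathcal C=0$. At an empty phase adjacent to a nonempty phase of gear $v$, we have $z-v\mathcal C\le p_0=z+v\mathcal C$. Adding the two relations gives $z\le p_0$. ∎

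### B. Proof of Lemma 4

Suppose that there are five consecutive segments, with spatial axes $\mathbf h_1,\dots,\mathbf h_5$. Changing their angles by small amounts $\xi_j$ preserves the number of cusps and changes the time by $r\sum\xi_j$. It multiplies the endpoint on the left by a rotation whose logarithm is
$$\Phi(\xi)=\sum_j\xi_j\mathbf h_j+\frac12\sum_{i<j}\xi_i\xi_j\,\mathbf h_i\times\mathbf h_j+O(|\xi|^3).$$
Define
$$Q(\xi)=\sum_{i<j}\xi_i\xi_j\,\mathbf P\cdot(\mathbf h_i\times\mathbf h_j).$$
By (6), on the set $\Phi=0$ the change in time is $-Q(\xi)/2+O(|\xi|^3)$. By the implicit function theorem, it suffices to show that the $\mathbf h_j$ span $\mathbb R^3$, and to find $\xi$ with $\sum\xi_j\mathbf h_j=0$ and $Q(\xi)>0$.

Let $\mathbf k_j$ be the projection of $\mathbf h_j$ onto $\mathbf P^\perp$. These projections have equal length. At every junction $\mathcal B\ne0$, since $g>1\ge1/U^2$. By (6), $\mathbf k_{j+1}$ is obtained from $\mathbf k_j$ by a positive rotation about $\mathbf P$ through some $\chi_j\in(0,\pi)$.

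The axes have the same nonzero component along $\mathbf P$, so $\chi_j$ exceeds the angle between $\mathbf h_j$ and $\mathbf h_{j+1}$. That angle is $2\arcsin r\le\pi/2$ at a cusp, and $\pi-2\arcsin r$ at an inflection. Two consecutive junctions are never both cusps. Therefore
$$\pi<\chi_j+\chi_{j+1}<2\pi .$$

The vector
$$\xi'=\big(\sin\chi_2,\ -\sin(\chi_1+\chi_2),\ \sin\chi_1,\ 0,\ 0\big)$$
thus has three positive entries, and it satisfies $\sum\xi'_j\mathbf k_j=0$. This relation gives
$$Q(\xi')=\xi_1'\xi_2'\,\mathbf P\cdot(\mathbf k_1\times\mathbf k_2)>0 .$$
Moreover, $\sum\xi_j'\mathbf h_j$ is a nonzero multiple of $\mathbf P$, so the axes span $\mathbb R^3$.

Construct $\xi''$ in the same way on the indices $3,4,5$. In $Q(c_1\xi'+c_2\xi'')$, the mixed term is
$$c_1c_2\,\mathbf P\cdot\Big(\sum\xi'_j\mathbf k_j\times\sum\xi''_j\mathbf k_j\Big)=0 .$$
Choose $(c_1,c_2)\ne0$ so that the entries of $\xi=c_1\xi'+c_2\xi''$ sum to zero. Then $\sum\xi_j\mathbf h_j=0$ and $Q(\xi)>0$. The path is not optimal. ∎

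### C. Proof of Lemma 7

Reversing the orientation if necessary, assume $u\equiv1$. Use Fermi coordinates $(x,y)$ along the geodesic defined by the initial configuration. The metric is $f^2dx^2+dy^2$, where $f(x,0)=1$, $f_y(x,0)=0$ and $f_{yy}=-Kf$. If $\theta$ is the heading measured from $\partial_x$, then (1) becomes
$$\dot x=\frac{v\cos\theta}{f},\qquad \dot y=v\sin\theta,\qquad \dot\theta=u+f_y\dot x .\tag{13}$$

For durations $O(\varepsilon)$, we have $x,\theta=O(\varepsilon)$ and $y=O(\varepsilon^2)$. Consequently,
$$f_y=-K_0y+O(\varepsilon^3),\qquad \dot\theta=1+O(\varepsilon^2),\qquad \dot y=(\theta+O(\varepsilon^3))\dot x .$$
The duration is $t_f=\theta(t_f)+K_0\int y\,dx+O(\varepsilon^4)$. Integrating by parts twice gives
$$t_f=\Big[\theta+K_0\big(xy-\tfrac12\theta x^2\big)\Big]_{t=t_f}+\frac{K_0}{2}\int_0^{t_f}x^2\,dt+O(\varepsilon^4).\tag{14}$$
The bracket depends only on the terminal configuration.

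*Part (a).* Let $\mathcal R$ be the compact set reachable with $u\equiv1$ and $|v|\le1$ in time at most $2\varepsilon$. On this set $\theta\ge0$. From the given endpoint, follow the flow of $F+V$ backward for time $2\varepsilon$. The angle $\theta$ decreases and becomes negative, so this curve has a last point $q_*$ in $\mathcal R$.

The point $q_*$ lies on the boundary of $\mathcal R$. Its value of $\theta$ shows that it is reached in time at most $\varepsilon+O(\varepsilon^3)<2\varepsilon$. Suppose that $q_*$ is not the initial configuration. The free-time PMP for boundary points of reachable sets [13, Ch. 12] then gives a nonzero solution of (2), along a path to $q_*$, with
$$v\mathcal C=|\mathcal C|,\qquad \mathcal A+|\mathcal C|=0 .$$
It follows that $\ddot{\mathcal C}+(1+K)\mathcal C=0$ and $\mathcal C\not\equiv0$. For small $\varepsilon$, the function $\mathcal C$ has at most one zero.

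Thus $q_*$ is reached by an RS path with at most one cusp. Appending the arc of $F+V$ gives a replacement with at most two cusps. Its duration is $O(\varepsilon)$, and (14) gives the stated bound.

*Parts (b) and (c).* Rescale $(x,y,\theta,t)$ by dividing by $(\varepsilon,\varepsilon^2,\varepsilon,\varepsilon)$. System (13) then depends smoothly on $\varepsilon$ and on the initial configuration. At $\varepsilon=0$ it is
$$\dot x=v,\qquad \dot y=v\theta,\qquad \dot\theta=u .\tag{15}$$

With $u=1$, three arcs with gears $+,-,+$ and durations $t_1,t_2,t_3$ reach
$$\big(S-2t_2,\ \ S^2/2-t_2(2t_1+t_2),\ \ S\big),\qquad S=t_1+t_2+t_3 .$$
This map is a local diffeomorphism at $(\frac12,1,\frac12)$, where its value is $(0,0,2)$. Along that path, $\int x^2dt=1/6$.

The turn in place has the rescaled endpoint $(0,0,2)$ and $x\equiv0$. The implicit function theorem gives a three-arc replacement with rescaled durations $(\frac12,1,\frac12)+O(\varepsilon)$. Equation (14) now proves (b).

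For (c), use the control $v=c_1+c_2t$ on $[0,S]$. In (15) it reaches
$$\big(c_1S+c_2S^2/2,\ \ c_1S^2/2+c_2S^3/3,\ \ S\big).$$
This map is a local diffeomorphism at $(c_1,c_2,S)=(0,0,2)$.

For either order of gears, the given path has rescaled endpoint $(0,0,2)+o(1)$, and $\int x^2dt=1/6+o(1)$. It can therefore be replaced using $c_1,c_2=o(1)$. This control is admissible and has $\int x^2dt=o(1)$. Equation (14) proves (c). ∎

### D. Proof of Corollary 1(c)

Suppose that the claim fails. Then there are heading changes $\varepsilon\to0$, which we may take positive, with optimal CRS paths satisfying $\Lambda=0$. Their durations are at most $\varepsilon$.

Rescale as in Appendix C and pass to a weak limit of the controls. The limit solves (15) and reaches $(0,0,1)$ in time at most $1$. Its duration is therefore $1$, with $u\equiv1$ and
$$\int_0^1v\,dt=\int_0^1tv\,dt=0 .$$
Hence $v$ cannot be a $\pm1$-valued function with at most one sign change. Indeed, such a function has $\int_0^1(t-t_1)v\,dt\ne0$ for a suitable $t_1\in[0,1]$.

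Scale $(\mathcal A,\varepsilon\mathcal B,\mathcal C)$ to have unit norm at $t=0$, and pass to a uniform limit in rescaled time. By (2), the limit of $\varepsilon\mathcal B$ is constant, and the limit of $\mathcal C$ is affine. If the latter were not identically zero, its sign would equal $v$, which was just excluded. So both limits vanish, and the limit of $\mathcal A$ is a nonzero constant.

For small $\varepsilon$, we thus have $|\mathcal C|<K|\mathcal A|$ along the whole path. By (9), the zeros of $\mathcal C$ form a connected set. Since $\Lambda=0$, this set has at most one point. Each of these paths is therefore an RS path with at most one cusp. This property passes to the limit, which is a contradiction. ∎
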